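# Splitting and Merging Minimize the Lossy Coding Rate within a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how good a segmentation must be if neither splitting a group nor merging several groups can lower its lossy coding rate. We show that, for arbitrary data and distortion, its rate is at most twice the optimum, plus a constant that depends only on the dimension. The factor two cannot be improved, even for noise-free mixtures of subspaces. It can be replaced by any number above one if and only if the dimension is at most three for affine groups, or at most four for zero-mean groups. For affine groups in the plane, the worst excess is the logarithm of the optimal rate, up to an additive constant. The upper bounds also apply to the best grouping of whole components of a Gaussian mixture. The proofs connect segmentation with Kakeya inequalities and with the noncommutative rank of matrix spaces.

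**Index Terms**—Data segmentation, lossy coding, Gaussian mixtures, split and merge, local optimality, Kakeya inequalities.

## 1 Introduction

Mixed data are often modeled by nearly degenerate Gaussian distributions, each concentrated near a subspace. Ma, Derksen, Hong, and Wright [1] proposed to score a segmentation of such data by the number of bits needed to code the groups at a given distortion. They minimized this score by merging pairs of groups, and remarked that split-and-merge strategies might converge better.

This raises two questions. When no split and no merger can shorten the code, how long can it still be? When the data are a Gaussian mixture, how much is lost by keeping every component whole? The difficulty is that an optimal segmentation may cut all the components into pieces and then recombine pieces of different components. Neither half of this operation need be profitable on its own.

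Three lines of earlier work bear on these questions:

- *Local search.* Split-and-merge moves are used for mixture likelihoods [2], and the present objective without distortion is that of cross-entropy clustering [3]. The recent account [4] notes that greedy minimization of the coding length has no guarantee of global optimality.
- *Coding of Gaussian mixtures.* Merging components is a known way to tighten upper bounds on the entropy of a mixture [5]. Coding the label and then the component is optimal up to the entropy of the label [6], which can grow without bound with the number of components. The exact result of [7] requires the distortion per coordinate to be at most every covariance eigenvalue, and so excludes subspaces.
- *Unions of thin sets.* Tubes that do not concentrate in any convex set overlap only logarithmically in the plane [8], [9], and subpolynomially in $\mathbb R^3$ [10]. A similar theorem holds for planes of codimension two [11]. For tubes in $\mathbb R^4$, a quadric gives a counterexample [12, Section 4.1].

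To our knowledge, the two questions have not been considered before, and no approximation factor independent of both the dimension and the number of groups was known.

### 1.1 Contributions of This Paper

1. We prove that splitting and merging achieve a factor of two for all data. The number, weights, and shapes of the groups are unrestricted.
2. We show that two is optimal, and that a stopping rule which tests only pairwise mergers gives no dimension-free factor.
3. We find exactly the dimensions in which the factor is asymptotically one, and the sharp second-order term in the affine plane. The three-dimensional statement uses the theorem of Wang and Zahl [10]. It implies in turn that Kakeya sets in $\mathbb R^3$ have full Minkowski dimension.

### 1.2 Organization of This Paper

Section 2 states the results. Section 3 reduces arbitrary data to Gaussian mixtures. Section 4 proves the upper bounds, and Section 5 gives the examples that show their sharpness. Appendix A proves the geometric estimate needed in dimensions three and four. Appendix B gives the converse relation to Kakeya sets.

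## 2 Basic Ideas and Algorithm

Logarithms are natural. The positive constants $C,c$ may change from line to line. They depend only on the dimension, and on the parameters $\eta,\alpha$ where these occur. We write $|\cdot|$ for length, volume, or cardinality.

### 2.1 The Coding Rate of a Segmentation

Let $X\in\mathbb R^n$ be a random vector with finite second moment. A finite data set corresponds to its empirical distribution. Fix a distortion $\varepsilon>0$ and put $\sigma^2=\varepsilon^2/n$.

A *segmentation* is a finite-valued label $J$, jointly distributed with $X$, with $p_j=\Pr(J=j)>0$. We treat both models of [1]. In the *zero-mean model*, $m_j=0$. In the *affine model*, $m_j=\mathbb E[X\mid J=j]$. With $\Sigma_j=\mathbb E[(X-m_j)(X-m_j)^T\mid J=j]$, define

$$R(J)=\sum_j p_j\Big(\frac12\log\det\big(I+\sigma^{-2}\Sigma_j\big)-\log p_j\Big),\qquad R^*=\inf_J R(J).\tag{1}$$

This is the large-sample rate $R^{s,\infty}$ of [1, Section 4.2], or its affine version from [1, Appendix B].

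We call $J$ *unsplittable* if no subdivision of one group into finitely many groups lowers $R$. We call it *stable* if, in addition, no merger of a set of groups into one lowers $R$. The components of a Gaussian mixture, centered in the zero-mean model, always form an unsplittable segmentation (Section 3.1).

### 2.2 Merging the Densest Groups First

Put $A_j=\Sigma_j+\sigma^2I$. Let $\phi_j$ be the density of $\mathcal N(m_j,A_j)$, and let

$$E_j=\{m_j+A_j^{1/2}u:|u|\le1\}.$$

All semi-axes of this ellipsoid are at least $\sigma$. Denote the longest by $a_j$.

For a nonempty set $S$ of labels, put $p(S)=\sum_{j\in S}p_j$. Let $v(S)$ be the square root of the determinant of the covariance of $\sum_{j\in S}p_j\phi_j/p(S)$. In either model, the group obtained by merging $S$ contributes

$$p(S)\log\frac{v(S)}{\sigma^np(S)}\tag{2}$$

to the rate. This suggests the following rule. Similar greedy selections appear in minimum entropy set cover [13] and in the factoring of convex sets [10, Section 4].

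**Algorithm 1 (Densest-First Merging).**

1. Start with all labels of $J$ available.
2. Choose a nonempty set $S$ of available labels that maximizes $p(S)/v(S)$.
3. Output $S$ as one group, set $\lambda_j=p(S)/v(S)$ for $j\in S$, and remove $S$.
4. Repeat steps 2 and 3 until no label remains.

Call the output $J^\flat$. By (2),

$$R(J^\flat)=-\sum_jp_j\log(\sigma^n\lambda_j).\tag{3}$$

### 2.3 Main Results

**Theorem 1.** *In either model, for every $X$, every distortion, and every unsplittable $J$,*

$$R(J^\flat)\le 2R^*+C.$$

Since (1) is additive over groups, a stable $J$ satisfies $R(J)\le R(J^\flat)$. Thus Theorem 1 and the next theorem also bound the rate of every stable segmentation.

**Theorem 2.** *Under the same hypotheses:*

- *(a) If $n=1$, then $R(J^\flat)\le R^*+C$.*
- *(b) If $n=2$, then $R(J^\flat)\le R^*+\log(1+R^*)+C$.*
- *(c) If $n=3$, or if $n=4$ in the zero-mean model, then $R(J^\flat)\le(1+\eta)R^*+C_\eta$ for every $\eta>0$.*

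**Theorem 3.** *In each case below, there is a sequence of Gaussian mixtures and distortions with $R^*\to\infty$ for which the segmentation $J$ into components is stable and satisfies the stated bound.*

- *(a) For every $\eta>0$ and all sufficiently large $n$, in either model, $R(J)\ge(2-\eta)R^*$.*
- *(b) For $n\ge4$ in the affine model, $R(J)\ge\frac76R^*-C$. For $n\ge5$ in the zero-mean model, $R(J)\ge\frac98R^*-C$.*
- *(c) For $n=2$ in the affine model, $R(J)\ge R^*+\log R^*-C$.*

## 3 Coding Rate of Unsplittable Groups

In this section, we show that $R^*$ is an entropy up to a constant, and that an unsplittable group is nearly Gaussian after smoothing.

### 3.1 The Optimal Rate as an Entropy

Let $Y=\xi X+\sigma Z$, where $Z$ is standard Gaussian and $\xi$, $Z$, $(X,J)$ are independent. In the affine model, $\xi=1$. In the zero-mean model, $\xi$ is uniform on $[b,2b]$ with $b=\sqrt{3/7}$, so that $\mathbb E\xi^2=1$. Write $h$ for differential entropy and put

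$$\mathcal I=h(Y)-h(\sigma Z).$$

Given $J=j$, the second moment of $Y$ about $m_j$ is $A_j$. The relative entropy of this conditional law with respect to $\phi_j$ is therefore

$$D_j=\tfrac12\log\det(2\pi eA_j)-h(Y\mid J=j).$$

The chain rule gives

$$R(J)=\mathcal I+H(J\mid Y)+\sum_jp_jD_j.\tag{4}$$

**Lemma 4.** *$\mathcal I\le R^*\le\mathcal I+C$.*

**Proof.** The lower bound follows from (4). For the upper bound, we partition $\mathbb R^n$ into cells with $D_j\le C$ and $H(J\mid Y)\le C$.

In the affine model, take cubes of side $\sigma$. Then $A_j\preceq C\sigma^2I$ and $h(Y\mid J=j)\ge h(\sigma Z)$, so $D_j\le C$.

In the zero-mean model, the ball $|x|<\sigma$ is one cell, to which the same argument applies. For $s\ge0$, cut the shell $2^s\sigma\le|x|<2^{s+1}\sigma$ according to the nearest member of a maximal $2^{-s}$-separated set of directions. Each such cell has $\det(A_j/\sigma^2)\le C4^s$. For $x$ in the cell, the coordinate of $Y$ along $x$ has entropy at least $h(\xi|x|)$ given $X=x$. Hence

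$$h(Y\mid X=x)\ge h(\sigma Z)+s\log2-C,$$

and again $D_j\le C$.

Put $N=\lceil|Z|\rceil$. Given $Y$ and $N$, the point $X$ lies within $CN\sigma$ of $Y$ in the affine model, or of the segment $[Y/(2b),Y/b]$ in the zero-mean model. This leaves at most $CN^n$ cells. So $H(J\mid Y)\le H(N)+\mathbb E\log(CN^n)\le C$.

Finally, make the partition finite by uniting all cells outside a large ball. This does not increase $H(J\mid Y)$. If the united cell has mass $p$, its contribution to $\sum_jp_jD_j$ is at most $\frac{np}2\log(1+\mathbb E|X|^2/(p\sigma^2))$, which tends to zero with $p$. □

In the affine model, a Gaussian coded as one group has rate $\mathcal I$, so it cannot be split profitably. The same holds for a centered Gaussian in the zero-mean model, because zero-mean rates dominate affine rates.

### 3.2 Comparison with a Gaussian Mixture

From now until Section 5, $J$ is unsplittable. Let $P$ be the law of $(J,Y)$. Let $Q$ be the law under which $J$ has the same distribution and $Y$ has conditional density $\phi_J$. Under $Q$, the density of $Y$ is $g=\sum_jp_j\phi_j$.

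**Lemma 5.** *For every positive function $F(J,Y)$ and every $\alpha>0$,*

$$\mathbb E_P\log F\le\alpha^{-1}\big(C+\log\mathbb E_QF^\alpha\big).\tag{5}$$

*Moreover,*

$$-\mathbb E_P\log(\sigma^ng(Y))\le R^*+C,\qquad \sum_jp_j\log(a_j/\sigma)\le R^*+C.\tag{6}$$

**Proof.** One group is optimal for the law of $X$ given $J=j$. Applying (4) and Lemma 4 to this law gives $D_j\le C$. Thus $D(P\|Q)\le C$, and (5) is the variational inequality for relative entropy.

Next, $-\mathbb E_P\log g(Y)\le h(Y)+D(P\|Q)$, which gives the first part of (6). For the second, average

$$\log(a_j/\sigma)\le\tfrac12\log\det(A_j/\sigma^2)=h(Y\mid J=j)-h(\sigma Z)+D_j$$

and use $h(Y\mid J)\le h(Y)$. □

## 4 Coding Rate of Merged Groups

Apart from (3), we use only the following property of Algorithm 1.

**Lemma 6.** *For every $\lambda>0$ and every convex body $W$,*

$$\sum_{j:\ \lambda_j\le\lambda,\ E_j\subset W}p_j\le C\lambda|W|.$$

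**Proof.** Let $S$ be the set of labels in the sum, assumed nonempty. When its first member was removed, all of $S$ was available and the maximal ratio was at most $\lambda$. Hence $p(S)\le\lambda v(S)$.

It remains to show that $v(S)\le C|W|$. This inequality is invariant under affine maps applied to $W$ and the $\phi_j$. By John's theorem, we may assume that $W$ lies in the unit ball and $|W|\ge c$. Then $|m_j|\le1$ and $A_j\preceq I$ for $j\in S$, so $v(S)\le2^{n/2}$. □

### 4.1 The Factor of Two

We use the endpoint multilinear Kakeya inequality of Guth [14] and Bourgain and Guth [15], as stated in [16, Theorem 1] and rescaled. Let $n\ge2$. Let $T$ range over countably many $\sigma$-neighborhoods of lines, with unit directions $e_T$ and weights $b_T\ge0$. Then

$$\int\Big(\sum_{T_1,\dots,T_n}|\det(e_{T_1},\dots,e_{T_n})|\prod_{i=1}^nb_{T_i}\mathbf 1_{T_i}\Big)^{\frac1{n-1}}\le C\Big(\sigma^{n-1}\sum_Tb_T\Big)^{\frac n{n-1}}.\tag{7}$$

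The first two steps below show that most groups through a typical point $y$ fit in a common ellipsoid of volume at most about $1/g(y)$. This is a probabilistic version of the box estimate in [14]. The third step applies Lemma 6 to that ellipsoid.

**Proof of Theorem 1.** The case $n=1$ follows from Theorem 2(a), so let $n\ge2$. Let $v_{j1},\dots,v_{jn}$ be the semi-axis vectors of $E_j$. Under $Q$, let $V$ be chosen uniformly from $v_{J1},\dots,v_{Jn}$, independently of $Y$ given $J$. Define

$$w(y)=\mathbb E|\det(V_1,\dots,V_n)|>0,$$

where $V_1,\dots,V_n$ are independent with the law of $V$ given $Y=y$.

*Step 1: bounding $gw$.* The function $|v_{ji}|\phi_j$ is bounded by the marginal density of $\phi_j$ on $v_{ji}^\perp$. Tile this hyperplane by cubes of side $\sigma/\sqrt n$ aligned with the other axes, and take the supremum of the marginal on each cube. Since all standard deviations are at least $\sigma$, we obtain

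$$|v_{ji}|\phi_j\le\sum_Tb_T\mathbf 1_T,\qquad\sigma^{n-1}\sum_Tb_T\le C,$$

with all tubes parallel to $v_{ji}$. Multiply by $p_j/n$ and collect the tubes for all $j,i$. The sum inside the integral in (7) then dominates $g^nw$. Consequently, $F_1=g(Y)w(Y)$ satisfies

$$\mathbb E_QF_1^{1/(n-1)}=\int(g^nw)^{1/(n-1)}\le C.\tag{8}$$

*Step 2: a common ellipsoid.* Consider the symmetric convex body with support function $\theta\mapsto\mathbb E[|\langle V,\theta\rangle|\mid Y=y]$. Let $B_y$ be its inner John ellipsoid, with norm $\|\cdot\|_y$. We claim that

$$|B_y|\le Cw(y),\qquad\mathbb E[\|V\|_y\mid Y=y]\le n^{3/2}.\tag{9}$$

By linear invariance, take $B_y$ to be the unit ball. The support function then lies in $[1,\sqrt n]$ on unit vectors. Summing over the coordinate directions proves the second inequality. Also, the expected distance of $V$ from any proper subspace is at least one. Writing the determinant as a product of successive distances gives $w(y)\ge1$, which proves the first.

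Under $Q$, we have $Y=m_J+\sum_i\zeta_iv_{Ji}$ with $\zeta$ standard Gaussian. Therefore

$$E_J\subset Y+\rho B_Y,\qquad\rho=(1+|\zeta|)\sum_i\|v_{Ji}\|_Y.$$

By (9) and the Cauchy–Schwarz inequality, $\mathbb E_Q\rho^{1/2}\le C$.

*Step 3: counting the groups through a point.* Put $F_2=\sigma^ng(Y)/(w(Y)\lambda_J)$. Given $Y=y$, the event $\{F_2\ge u,\ \rho\le t\}$ forces

$$\lambda_J\le\frac{\sigma^ng(y)}{uw(y)}\quad\text{and}\quad E_J\subset y+tB_y.$$

Label $j$ has conditional probability $p_j\phi_j(y)/g(y)\le p_j/(\sigma^ng(y))$. Lemma 6 and (9) now give

$$Q(F_2\ge u,\ \rho\le t\mid Y=y)\le Ct^n/u.$$

Hence $Q(F_2\ge u)\le Ct^n/u+Ct^{-1/2}$. Taking $t=u^{1/(n+1)}$ shows that $\mathbb E_QF_2^{1/(2n+3)}\le C$.

Together with (8) and (5), this gives $\mathbb E_P\log F_i\le C$ for $i=1,2$. Finally,

$$-\log(\sigma^n\lambda_J)=\log F_1+\log F_2-2\log(\sigma^ng(Y)).$$

Take expectations under $P$ and use (3) and (6). □

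### 4.2 Low Dimensions

The numbers $\lambda_j$ may range over arbitrarily many scales. The next lemma combines these scales at a bounded cost.

**Lemma 7.** *Let $\theta_j>0$ and $0<\alpha\le1$. For $s\in\mathbb Z$, put*

$$g_s=\sum_{2^{s-1}<\theta_j\le2^s}p_j\phi_j,\qquad b_s=2^{-s\alpha}\int g_s^{1+\alpha}.$$

*Then $-\sum_jp_j\log(\sigma^n\theta_j)\le R^*+\alpha^{-1}\log\sum_sb_s+C$.*

**Proof.** Let $G_s=\sum_{t\le s}g_t$, and let $G=G_s(Y)$ when $2^{s-1}<\theta_J\le2^s$. Since $g_s/\sqrt{G_s}\le2(\sqrt{G_s}-\sqrt{G_{s-1}})$, we have $\mathbb E_Q(g(Y)/G)^{1/2}\le2$. By Hölder's inequality,

$$\mathbb E_Q(G/\theta_J)^\alpha\le2\sum_{t\le s}2^{-s\alpha}\int g_sg_t^\alpha\le2\sum_{t\le s}2^{-\frac{(s-t)\alpha^2}{1+\alpha}}\,b_s^{\frac1{1+\alpha}}b_t^{\frac\alpha{1+\alpha}}\le C\sum_sb_s.$$

Apply (5) and (6) to the identity

$$-\log(\sigma^n\theta_J)=-\log(\sigma^ng(Y))+\log(g(Y)/G)+\log(G/\theta_J).\qquad\square$$

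**Proof of Theorem 2(a), (b).** Take $\theta_j=\lambda_j$ and $\alpha=1$. We adapt Córdoba's $L^2$ argument [8] to weighted ellipses of arbitrary shapes.

Let $n=2$. Fix a label $i$ occurring in $g_s$, and use the principal axes of $E_i$ as coordinates, the longest first. For $j$ occurring in $g_s$ with $a_j\le a_i$, put

$$B=A_i+A_j,\qquad r=|B^{-1/2}(m_j-m_i)|,\qquad u=\sqrt{B_{22}}\in[\sigma,2a_i].$$

Expanding the determinant gives $\det B\ge a_i^2u^2$. Thus

$$\int\phi_i\phi_j\le\frac{e^{-r^2/2}}{a_iu},\qquad E_j\subset m_i+(1+r)\big([-2a_i,2a_i]\times[-u,u]\big).$$

Classify $j$ by the integer part of $r$ and the dyadic size of $u$. By Lemma 6, a class contributes at most $C2^s(1+r)^2e^{-\lfloor r\rfloor^2/2}$ to $\sum_jp_j\int\phi_i\phi_j$. Summing over classes and then over $i$ yields

$$\sum_sb_s\le C\sum_ip_i\big(1+\log(a_i/\sigma)\big)\le C(1+R^*),$$

where we used (6). Lemma 7 proves (b). When $n=1$, there is no parameter $u$, and the same argument gives $\sum_sb_s\le C$. □

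For (c), call nonnegative weights $q_j$ on ellipsoids $E_j$ *spread* if $\sum_{E_j\subset W}q_j\le|W|$ for every convex body $W$. Appendix A proves the following.

**Proposition 8.** *Let $n=3$, or let $n=4$ and all $m_j=0$. For every $\eta>0$, there is $\alpha\in(0,1]$ with the following property. Suppose that the $E_j$ have longest semi-axes in $[a/2,a]$ and all semi-axes at least $\delta a$. Then all spread weights satisfy*

$$\int\Big(\sum_jq_j\phi_j\Big)^{1+\alpha}\le C\delta^{-\eta\alpha}\sum_jq_j.$$

**Proof of Theorem 2(c).** Define $k_j\ge1$ by $2^{k_j-1}\le a_j/\sigma<2^{k_j}$, and take $\theta_j=4^{\eta k_j}\lambda_j$. Let $g_{s,k}$ be the part of $g_s$ with $k_j=k$. By Lemma 6, its weights are spread after division by $C2^s4^{-\eta k}$. Proposition 8 with $\delta=2^{-k}$ gives

$$\int g_{s,k}^{1+\alpha}\le C2^{(s-\eta k)\alpha}\int g_s.$$

Summing the $L^{1+\alpha}$ norms over $k$ gives $b_s\le C\int g_s$, so $\sum_sb_s\le C$. Now Lemma 7, (3), and (6) imply

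$$R(J^\flat)\le R^*+\eta\log4\sum_jp_jk_j+C\le(1+2\eta)R^*+C.\qquad\square$$

## 5 Stable Segmentations with Long Codes

This section proves Theorem 3. Appending zero coordinates at fixed $\sigma$ changes no rate, so each example persists in higher dimensions.

### 5.1 Gaussian Distributions on Graphs

Let $x\in\mathbb R^k$ be standard Gaussian, except that in the affine model its first coordinate is set to one. Let $x'$ consist of its $k'$ Gaussian coordinates.

For small $\delta$, let $\mathcal M=\{M_j\}$ be a finite set of $d\times k$ matrices at mutual Frobenius distance at least $\delta$. Assume that the columns multiplying $x'$ are bounded uniformly in $\delta$. With $J$ uniform and independent of $x$, put

$$X=(x',M_Jx)\in\mathbb R^{k'+d}.$$

For a nonempty set $S$ of labels, let $\bar M$ be the average of the $M_j$ over $S$, and let $\Gamma_S$ be the average of $(M_j-\bar M)(M_j-\bar M)^T$. Write $L=\log(1/\delta)$.

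**Lemma 9.** *Suppose that the following hold uniformly in $\delta$.*

- *(A) Every $S$ satisfies $|S|\le C\det(I+\Gamma_S/\delta^2)^{1/2}$.*
- *(B) For every value of $x$, the set $\{M_jx\}$ is covered by $e^{C(1+|x|^2)}N$ balls of radius $\delta$.*

*Let $\sigma=\delta/\Lambda$ for a sufficiently large constant $\Lambda$. Then $J$ is stable, $R^*\to\infty$ as $\delta\to0$, and*

$$R(J)=k'L+\log|\mathcal M|+O(1),\qquad R^*\le k'L+\log N+O(1).$$

**Proof.** The groups are Gaussian, hence unsplittable. Let $\bar B$ consist of the columns of $\bar M$ that multiply $x'$. A Schur complement gives

$$v(S)^2=(1+\sigma^2)^{k'}\det\Big(\sigma^2I+\frac{\sigma^2}{1+\sigma^2}\bar B\bar B^T+\Gamma_S\Big).\tag{10}$$

For singletons, this yields the formula for $R(J)$.

If $|S|\ge2$, separation gives $\operatorname{tr}\Gamma_S\ge\delta^2/4$, so some eigenvalue of $\Gamma_S$ is at least $c\delta^2$. For $j\in S$, it follows that

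$$\frac{v(S)}{v(\{j\})}\ge c\det(I+\Gamma_S/\sigma^2)^{1/2}\ge c\Lambda\det(I+\Gamma_S/\delta^2)^{1/2}\ge c\Lambda|S|.$$

For large $\Lambda$, this exceeds $|S|$. By (2), merging $S$ raises the rate.

Write $Y=(Y',Y'')$ in the same blocks as $X$. Put $\hat x=Y'$ in the zero-mean model and $\hat x=(1,Y')$ in the affine model. Then $|Y''-M_J\hat x|\le C\sigma|Z|$. Specifying a ball in (B) and then the residual shows that

$$h(Y''\mid Y')\le\log N+d\log\delta+C.$$

Since $h(Y')\le C$, Lemma 4 gives the upper bound on $R^*$. Finally, $a_j\ge1$, so (6) gives $R^*\ge L-C$. □

### 5.2 Examples

**Example 1 (Exterior Products).** The noncommutative rank of a matrix space is at most twice its ordinary rank [17]. Derksen and Makam [18] used exterior multiplication to show that this factor is sharp. We use the same spaces.

Let $k=2r+1$ and $d=\binom kr=\binom k{r+1}$. Identify $\bigwedge^r\mathbb R^k$ and $\bigwedge^{r+1}\mathbb R^k$ with $\mathbb R^d$ through their standard bases, and put

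$$M_ux=x\wedge u,\qquad u\in\delta\mathbb Z^d\cap[0,1]^d.$$

The maps $U_i:u\mapsto e_i\wedge u$ satisfy $\sum_iU_iU_i^T=\sum_iU_i^TU_i=(r+1)I$. In particular, the $M_u$ are $\delta$-separated, and the positive map

$$\Phi(A)=\frac1{r+1}\sum_iU_iAU_i^T$$

preserves the identity and the trace. For $A\succ0$, the eigenvalues of $\Phi(A)$ are therefore obtained from those of $A$ by a doubly stochastic matrix. Concavity of the logarithm gives $\det\Phi(A)\ge\det A$ (see [19]).

Let $\Theta$ be the covariance of a uniform member of $S$. Then $\Gamma_S=(r+1)\Phi(\Theta)$, and

$$\det(\delta^2I+\Gamma_S)\ge\det\Phi(\delta^2I+\Theta)\ge\det(\delta^2I+\Theta)\ge c(\delta^d|S|)^2.$$

The last step is the Gaussian entropy bound for the uniform distribution on the $\delta$-cubes centered at the members of $S$. This proves (A).

For $x\ne0$, the map $u\mapsto x\wedge u$ has rank $d_0=\binom{2r}r=\frac{r+1}{2r+1}d$. So (B) holds with $N=\delta^{-d_0}$, and

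$$\liminf_{\delta\to0}\frac{R(J)}{R^*}\ge\frac{k'+d}{k'+d_0}.$$

The right side tends to two as $r\to\infty$. This proves Theorem 3(a).

**Example 2 (Lines in a Quadric).** We use an explicit sparse version of the configuration in [12, Section 4.1]. Let $k=2$ and $d=3$. Let the matrices have columns

$$a=(s,\ u-st,\ s^2),\qquad b=(t,\ -t^2,\ u+st),$$

where $s,t\in\delta^{3/4}\mathbb Z\cap[0,1]$ and $u\in\delta\mathbb Z\cap[0,1]$. They are $\delta$-separated, and their number is of order $\delta^{-5/2}$. The point $y=x_1a+x_2b$ satisfies $y_1^2=x_1y_3-x_2y_2$. For $|x|=1$, it thus lies in a bounded piece of a parabolic cylinder. By homogeneity, (B) holds with $N=\delta^{-2}$.

To prove (A), let $W$ be the image of the unit ball under $\sqrt6(\delta^2I+\Gamma_S)^{1/2}$. Its semi-axes satisfy $C\ge w_1\ge w_2\ge w_3\ge\delta$. By Markov's inequality, at least half of $S$ has both $a-\bar a\in W$ and $b-\bar b\in W$. We count these members.

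Fix $(s,t)$. If two admissible values of $u$ differ by $\Delta>0$, then $\Delta e_2,\Delta e_3\in2W$. Thus $2W$ contains a disc of radius $\Delta/\sqrt2$, and $\Delta\le Cw_2$. There are at most $Cw_2/\delta$ values of $u$.

Now let $\nu=(\nu_1,\rho\sin\theta,\rho\cos\theta)$, with $\rho\ge0$, be a unit vector along the shortest axis of $W$. With $z=s\cos\theta-t\sin\theta$,

$$\cos\theta\,\langle\nu,a\rangle-\sin\theta\,\langle\nu,b\rangle=\nu_1z+\rho z^2.$$

This quantity is confined to an interval of length $4w_3$. Either $\rho\ge1/10$, or its derivative has absolute value at least $1/2$ on $|z|\le2$. In both cases, $z$ lies in at most two intervals of length $C\sqrt{w_3}$. Each of $s,t$ also lies in an interval of length $2w_1$.

Hence $(s,t)$ lies in two rectangles of size $Cw_1\times C\sqrt{w_3}$. If $w_1\ge\delta^{3/4}$, the number of pairs is at most

$$Cw_1\sqrt{w_3}\,\delta^{-3/2}\le Cw_1w_3\delta^{-2}.$$

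If $w_1<\delta^{3/4}$, there are at most $C$ pairs, so the last bound still holds. Therefore $|S|\le Cw_1w_2w_3/\delta^3$, which is (A).

Lemma 9 gives $R(J)=(k'+\frac52)L+O(1)$ and $R^*\le(k'+2)L+O(1)$. The cases $k'=1,2$ prove Theorem 3(b).

**Example 3 (Lines in the Plane).** We adapt the digit construction of small Kakeya sets [9] to Gaussian tails. Let $\delta=2^{-\ell}$ and $t_i=\log\frac i{\ell+1-i}$ for $1\le i\le\ell$. In the affine model, put

$$M_\omega\binom1t=\sum_{i=1}^\ell\omega_i2^{-i}(t-t_i),\qquad\omega\in\{0,1\}^\ell.$$

The slopes are distinct multiples of $\delta$ in $[0,1]$. So $\Gamma_S\ge\delta^2(|S|^2-1)/12$, which gives (A).

Fix $t$, and put $u=e^t/(1+e^t)$ and $\kappa=\min(u,1-u)\ge e^{-|t|}/2$. We claim that the values at $t$ are covered by $C2^\ell/(\kappa\ell)$ intervals of length $\delta$. This is trivial if $\kappa\ell<4$.

Otherwise, let $i=\lfloor u(\ell+1)\rfloor$ and $D=\ell+1-i$. Then $i\ge\kappa\ell/2$, $D\ge\kappa\ell$, and $t_i\le t<t_{i+1}$. For $1\le h<D$,

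$$0\le t_{i+h}-t\le\frac hi+\frac h{D-h}\le\frac hi+\frac{h(h+1)}D\le\frac{4h^2}{\kappa\ell}.$$

The first $i$ digits thus determine the value within $C2^{-i}/(\kappa\ell)$. The number of intervals needed is at most $2^i+C2^\ell/(\kappa\ell)$. Since $2^i=2^{\ell+1-D}\le2^{\ell+1}/(\kappa\ell)$, the claim follows.

Hence (B) holds with $N=2^\ell/\ell$. Lemma 9 gives $R(J)=2L+O(1)$ and $R^*\le2L-\log L+O(1)$. This proves Theorem 3(c).

**Example 4 (Pairwise Mergers).** Take all matrices with entries in $\delta\mathbb Z\cap[0,1]$, with $d=\lfloor n/2\rfloor$ and $k'=\lceil n/2\rceil$. Condition (A) is trivial for $|S|=2$. The proof of Lemma 9 therefore shows that no split and no merger of two groups lowers the rate. Condition (B) holds with $N=\delta^{-d}$, so

$$\liminf_{\delta\to0}\frac{R(J)}{R^*}\ge\frac{k'(d+1)}n>\frac n4.$$

Thus the stopping rule of [1] does not by itself certify any dimension-free factor.

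## 6 Conclusions and Discussions

We have determined how much can be lost by never cutting and recombining groups in a single move. Up to an additive constant, the loss is at most a factor of two, and no smaller factor holds in all dimensions. The relative loss vanishes at high rates precisely in affine dimensions up to three and zero-mean dimensions up to four.

The results concern the large-sample rate (1), which omits the codebook cost. We have not optimized the dependence of the additive constant on $n$, and we make no claim about the running time of Algorithm 1. The best factor in each fixed higher dimension remains open. For affine groups in $\mathbb R^4$, it lies between $7/6$ and $2$.

## Appendix A: Overlap of Weighted Ellipsoids

We prove Proposition 8 from the following result [10, Corollary 1.10]. An $r$-tube is the $r$-neighborhood of a unit segment.

**Theorem (Wang–Zahl).** *For every $\eta>0$, there is $K$ such that the following holds for all sufficiently small $r$. Let $\mathcal T$ be a family of $r$-tubes in the unit ball of $\mathbb R^3$, any two of which share at most half their volume. Suppose that each convex set $W$ contains at most $m|W|/|T|$ of them, and that $|T\cap U|\ge\tau|T|$ for all $T\in\mathcal T$. Then*

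$$|U|\ge r^\eta\tau^Km^{-1}\sum_{T\in\mathcal T}|T|.$$

We first show that, under the hypotheses of Proposition 8, there is $\kappa=\kappa(\eta)\ge2$ such that

$$\sum_{j:\ |E_j\cap U|\ge\tau|E_j|}q_j\le C\delta^{-\eta}\tau^{-\kappa}|U|\tag{11}$$

for all measurable $U$ and $0<\tau\le1$. This statement is invariant under dilation if the weights are scaled like volumes. Since $\eta$ is arbitrary, powers of $\log(2/\delta)$ can be absorbed. Below, $tE_j$ denotes dilation about the center of $E_j$.

### A.1 Dimension Three

Discard the labels that do not appear in (11), and normalize $a=1/100$. Sort the centers into cubes of side $a$. Each class involves only the part of $U$ near its cube, and these parts have bounded overlap. So we may assume that all $2E_j$ lie in the ball of radius $1/10$ about the origin. Then $q=\sum_jq_j\le C$.

Put $r=\delta a$ and $\ell=\log(1/r)$. Decreasing $\delta$ by a constant factor, we may assume that $r$ is small. Choose independent uniform points $x,x'\in2E_j$, and let $T_j$ be the $r$-tube centered at $x$ with direction $x'-x$. It contains $x'$ and lies in the unit ball.

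*The tube often meets $U$ substantially.* For $y\in E_j$, the ball $B(y,r)$ lies in $2E_j$. We have $y\in T_j$ whenever $x'$ lies in the convex hull of $x$ and this ball. That hull has volume at least $cr^2|x-y|$, and $\mathbb E|x-y|\ge c$. Thus $\Pr(y\in T_j)\ge cr^2/|E_j|$, and so $\mathbb E|T_j\cap U|\ge c\tau r^2$. With probability at least $c\tau$, we therefore have $|T_j\cap U|\ge c\tau|T_j|$. Call such a tube *dense*.

*The tubes do not concentrate.* Let $W$ be a box with sides $r\le w_1\le w_2\le w_3$, where $c\le w_3\le C$. Put $t_j=|2E_j\cap W|/|2E_j|$, so that $\Pr(T_j\subset W)\le t_j^2$.

A slab of thickness $w$ contains at most a fraction $Cw/w'$ of an ellipsoid whose width across the slab is $w'$. Hence all $E_j$ with $t_j\ge t$ lie in one box with sides $Cw_1/t$, $Cw_2/t$, and $C$. Their total weight is at most $C|W|/t^2$. Summing over dyadic $t\ge r$ gives

$$\sum_jq_j\Pr(T_j\subset W)\le C\ell|W|+r^2q\le C\ell|W|.\tag{12}$$

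*Sampling.* Draw a Poisson process of tubes with intensity $r^{-2}\sum_jq_j\operatorname{Law}(T_j)$, and keep the dense ones. Their expected number $N$ is at least $c\tau qr^{-2}$. If $N<16$, then (11) follows from $|U|\ge\tau|E_j|\ge c\tau r^2$. Otherwise, with probability at least $3/4$, we keep at least $N/2$ tubes.

By John's theorem and rounding, there is a list of $r^{-C}$ boxes as above such that every convex subset of the unit ball containing a tube lies in a listed box of comparable volume. Each listed box has $|W|r^{-2}\ge c$. By (12), the Poisson tail bound, and a union bound, with probability at least $3/4$ every listed box contains at most $C\ell|W|r^{-2}$ tubes.

Fix an outcome with both properties. The tubes that share more than half their volume with a given tube lie in a convex set of volume $Cr^2$, so there are at most $C\ell$ of them. We may thus retain $cN/\ell$ tubes with no such overlap. The Wang–Zahl theorem gives

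$$|U|\ge cr^\eta\ell^{-2}\tau^{K+1}q,$$

which proves (11).

### A.2 Centered Ellipsoids in Dimension Four

Normalize $a=1$. Each $E_j$ has half-width at least $1/4$ along some coordinate axis. After division into four classes, we may assume that this is the last axis. Let $b_j\in[1/4,1]$ be that half-width, let $z_j$ be the highest point of $E_j$, and put $E_j^\circ=E_j\cap\{y_4=0\}$.

For $|t|\le b_j$, the section of $2E_j$ at height $t$ is

$$E_j^t=(t/b_j)z_j+\sqrt{4-t^2/b_j^2}\;E_j^\circ.$$

Its three-dimensional volume is comparable to $|E_j|$, and its semi-axes lie in $[\delta,2]$. Let $U^t$ be the corresponding section of $U$. If $|E_j\cap U|\ge\tau|E_j|$, then the heights with

$$c\tau\le|t|\le b_j,\qquad|E_j^t\cap U^t|\ge c\tau|E_j^t|$$

form a set of measure at least $c\tau$.

Suppose that $E_j^t$ lies in a convex body $W$ at height $t$. The set $\hat W=\operatorname{conv}(W\cup-W)$ contains $E_j^\circ$ and $\pm(t/b_j)z_j$, so $E_j\subset(2/|t|)\hat W$. Enclosing $W$ in an ellipsoid of comparable volume shows that $|\hat W|\le C|t||W|$. Hence, for $|t|\ge c\tau$, the weights $c\tau^3q_j$ on the sections are spread.

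Sort the sections into $O(\log(2/\delta))$ dyadic classes by longest semi-axis. Apply the three-dimensional estimate to each class and integrate over $t$. This proves (11), with a larger $\kappa$.

### A.3 From Ellipsoids to Gaussians

Put $M=\delta^{-\eta}$, $q=\sum_jq_j$, and $G=\sum_jq_j\mathbf 1_{E_j}/|E_j|$. The set $U=\{G>u\}$ has volume at most $q/u$. By (11),

$$\int_{\{G>u\}}G\le\int_0^1\min\big(q,\ CM\tau^{-\kappa}q/u\big)\,d\tau\le Cq\min\big(1,(M/u)^{1/\kappa}\big).$$

Integrating against $\alpha u^{\alpha-1}du$ with $\alpha=1/(2\kappa)$ gives $\int G^{1+\alpha}\le CM^\alpha q$.

The same bound holds for the dilates $tE_j$ with $t\ge1$, because their weights remain spread. Finally,

$$\phi_j\le C\sum_{t=1}^\infty t^ne^{-(t-1)^2/2}\,\frac{\mathbf 1_{tE_j}}{|tE_j|}.$$

The triangle inequality in $L^{1+\alpha}$ completes the proof of Proposition 8. □

## Appendix B: Relation to Kakeya Sets

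We show that Theorem 2(c) implies the Minkowski dimension statement of [10]. Let $K\subset\mathbb R^3$ be compact and contain a unit segment in every direction. Constants here may depend on $K$.

Consider the directions $(1,b)$ with $b\in\sigma\mathbb Z^2\cap[0,1]^2$. By the pigeonhole principle, at least $c\sigma^{-2}$ of the corresponding segments contain graphs over one common interval of length $1/4$ on the first axis. Let $J$ choose one of these graphs uniformly, and let $X$ be uniform on it. Use the affine model.

Suppose that a graph has variance $s^2$ along its length. A subgroup containing a fraction $p$ of it has variance at least $p^2s^2$. Its cost per point is therefore at least $\frac12\log(p^{-2}+s^2/\sigma^2)$, which is no less than the cost before splitting. So $J$ is unsplittable.

A Schur complement as in (10), followed by the entropy bound of Example 1, gives

$$v(S)\ge c\det\big(\sigma^2I+\operatorname{Cov}_S(b)\big)^{1/2}\ge c\sigma^2|S|\ge c\,p(S).$$

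By (3), $R(J^\flat)\ge3\log(1/\sigma)-C$. If $K$ meets $N_\sigma$ grid cubes of side $\sigma$, then $R^*\le\log N_\sigma+C$. Theorem 2(c) now gives $N_\sigma\ge c_\eta\sigma^{-3/(1+\eta)}$ for every $\eta>0$. Hence $K$ has Minkowski dimension three.
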